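# Which Token Weightings Learn Every Demonstration? Sharp Thresholds for Gradient Flow in Linear-Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many fine-tuning methods weight each demonstrated token by a function $w(q)$ of its current likelihood $q$. Down-weighting an unlikely token delays its learning. We show that it can also prevent it forever, even on noiseless data that the model can fit, and we determine when. Our setting is gradient flow in a linear-softmax model with an arbitrary base model and separable demonstrations.

If $w$ behaves like $q^\alpha$ near $0$ and like $(1-q)^\beta$ near $1$, the outcome is governed by $\kappa=\alpha/(1+\beta)$. Every dataset with margin $\gamma\le 1/2$ is learned when $\kappa<2\gamma/(1-\gamma)$. Above this threshold, training can drive a demonstrated token from probability $0.99$ to $0$. In particular, DFT has critical margin $1/3$. We obtain a matching threshold on the number of rollouts for expected policy-gradient updates with exact-match rewards. For bounded positive weightings with monotone tails, we give a necessary and sufficient condition for learning every separable dataset. Finally, a bounded weighting always attains a target confidence within a constant factor of the least possible parameter drift if and only if it is clipped at that target, as InfoSFT is. The best factor is exactly $2$.

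## 1 Introduction

Supervised fine-tuning (SFT) raises the log-likelihood of every demonstrated token with the same weight. Recent methods let the weight depend on the token's likelihood $q$. DFT uses $w(q)=q$ (Wu et al., 2025), and Li et al. (2025) study a family that includes the powers of $q$. Sabbaghi et al. (2026) warn that such weights suppress the behaviors a model has yet to acquire. Their method, InfoSFT, uses
$$w(q)=q\,[\operatorname{logit}\bar p-\operatorname{logit}q]_+ .$$
They derive the logarithmic factor from a single proximal update, and add the clipping at $\bar p$ as a heuristic.

An analysis of one token cannot tell us how serious this suppression is. A token with its own parameter is eventually learned under any positive weighting. With shared parameters, progress on one token can make another less likely. That token then receives less weight and is less able to recover. This leads to our question:

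> *Which weightings learn everything they are shown, and how far must they move the model to do so?*

We answer it for gradient flow in linear-softmax models on separable data. A token is *learned* if its probability tends to $1$, and *abandoned* if its probability tends to $0$.

**Our contributions** are as follows.

- **A sharp criterion for abandonment.** For weightings with power-law ends, every token is learned or abandoned. Add one sufficiently rare or unlikely token to a set of tokens that is learned. The new token is abandoned if the max-margin direction of the set misclassifies it by more than $1/\kappa$ times the margin of the set. If the error is less than that, it cannot be the only abandoned token (Theorem 4.1).

- **Thresholds for existing methods.** We find the exact worst-case threshold in terms of the margin and the response length (Theorem 3.1). It also applies to the expected updates of REINFORCE, RLOO and GRPO with exact-match rewards (Corollary 3.2). The failure occurs on random data too. With Gaussian features and a base model that fits the other tokens, DFT needs $8n\log V$ parameters to learn one very unlikely token alongside $n$ others in a vocabulary of size $V$. Just over $2n\log V$ suffice to fit them all (Theorem 3.3).

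- **Why middle-confidence weighting is needed.** We characterize the bounded positive weightings with monotone tails that learn every separable dataset (Theorem 4.2). If such a weight vanishes polynomially at $q=0$, it must fall below every power of $1-q$ near $q=1$.

- **Least forgetting.** Clipping is necessary and sufficient for attaining a target confidence within a constant factor of the least parameter drift. The best factor is $2$ (Theorem 3.4). In this model, InfoSFT owes its guarantee to the clipping, and the logarithmic factor plays no part in it.

### 1.1 Related Work

**Token weighting.** Besides the methods above, recent proposals include entropic objectives (Wang et al., 2026) and weights that trim both extremes of the logit gap (Jia et al., 2026). Power weights appeared earlier as robust losses (Zhang and Sabuncu, 2018). We classify weightings by the limit of the training dynamics they induce.

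**Gradient methods on separable data.** The closest results are classical. Wittner and Denker (1988) and Brady et al. (1989) gave separable datasets on which least-squares training of a sigmoid unit fails. Two sufficient conditions for success are known:

- The slope of the loss stays away from zero on misclassified examples (Wittner and Denker, 1988; Soudry et al., 2018).
- The loss is flat beyond a target (Sontag and Sussmann, 1991).

Theorems 4.1 and 4.2 locate the boundary between these successes and failures. Our proof of directional convergence compares the norm of the iterate with its correlation with the max-margin direction, as in the implicit-bias literature (Ji and Telgarsky, 2019). The new difficulty is that abandoned examples keep exerting a force.

**On-policy learning.** Davis and Recht (2025) show that common algorithms with binary rewards ascend a monotone transform of the success probability. We use this observation. Interference between tasks can cause long plateaus (Schaul et al., 2019), and policy gradient with linear features can converge to a suboptimal action (Mei et al., 2023). Yue et al. (2025) observe that reinforcement learning can shrink the set of solvable problems. We give a sharp threshold for permanent loss of this kind.

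**Forgetting.** Shenfeld et al. (2025) relate forgetting to distance from the base model. The upper bound in Theorem 3.4 uses the monotonicity argument for relaxation methods (Motzkin and Schoenberg, 1954). To our knowledge, its converse and the optimality of the constant for every weighting are new.

## 2 Method

**Model.** Fix a base model $\pi_0$ with full support on a finite vocabulary, and features $\phi(x,y)\in\mathbb R^d$. Fine-tuning produces
$$\pi_\theta(y\mid x)\propto\pi_0(y\mid x)\,e^{\langle\theta,\phi(x,y)\rangle}.$$
This covers training a linear head, and training a network linearized at its initialization.

A dataset consists of finitely many examples $(x_i,y_i)$ with distinct contexts. Each has a *share* $\mu_i>0$, which records how often it occurs. For each competitor $y\ne y_i$, put
$$a_{iy}=\phi(x_i,y_i)-\phi(x_i,y),\qquad b_{iy}=\log\frac{\pi_0(y_i\mid x_i)}{\pi_0(y\mid x_i)}.$$
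The likelihood $q_i=\pi_\theta(y_i\mid x_i)$ has log-odds
$$m_i(\theta)=\operatorname{logit}q_i=-\log\sum_y e^{-b_{iy}-\langle\theta,a_{iy}\rangle}.\tag{2.1}$$
The dataset is *separable* if some $u$ has $\langle u,a_{iy}\rangle>0$ for all $i,y$. It has *margin* $\gamma$ if all $\|a_{iy}\|\le1$ and some unit vector $u$ has all $\langle u,a_{iy}\rangle\ge\gamma$.

**Weighted training.** A *weighting* is a bounded, locally Lipschitz function $w:(0,1)\to[0,\infty)$. Define $g(\operatorname{logit}q)=(1-q)w(q)$. Training starts at $\theta=0$ and follows
$$\dot\theta=\sum_i\mu_i\,w(q_i)\nabla\log q_i=\sum_i\mu_i\,g(m_i)\nabla m_i.\tag{2.2}$$
This is gradient flow on
$$L=\sum_i\mu_i\ell(m_i),\qquad \ell(m)=\int_m^\infty g,$$
which need not be convex. A learning-rate schedule only changes the speed along its path.

We call $w$ *regular* if it is positive and
$$w(q)\sim C_0\,q^\alpha\log^{k_0}\tfrac1q\quad(q\to0),\qquad w(q)\sim C_1(1-q)^\beta\log^{k_1}\tfrac1{1-q}\quad(q\to1),$$
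where $\alpha>0$, $\beta\ge0$, $C_0,C_1>0$ and $k_0,k_1\in\mathbb R$. Its *index* is
$$\kappa=\frac{\alpha}{1+\beta}.$$

**Response-level weights.** An example may instead be an autoregressive response of $H$ tokens, weighted by its likelihood $q_i=\prod_{h\le H}q_{ih}$. Then
$$e^{-m_i}=\prod_{h\le H}\Big(1+\sum_y e^{-b_{ihy}-\langle\theta,a_{ihy}\rangle}\Big)-1.$$
Expanding the product gives (2.1) again. A competitor is now a nonempty set of positions with a wrong token at each, and its vector and offset are the corresponding sums. The margin always refers to the individual tokens. Token-level weighting is the case $H=1$.

**On-policy updates.** Suppose we sample $N$ responses per prompt and give reward $r=1$ to exact matches with $y_i$, and $r=0$ otherwise. An *advantage rule* multiplies the gradient of each response's log-likelihood by $A(r,s)$, where $s$ counts successes among the other $N-1$ responses. We assume $A(1,s)\ge A(0,s)$ for all $s$, strictly for some $s$. The expected update is $f(q_i)\nabla q_i$, where
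$$f(q)=N\sum_{s=0}^{N-1}\binom{N-1}{s}q^s(1-q)^{N-1-s}\big(A(1,s)-A(0,s)\big).\tag{2.3}$$
It is therefore (2.2) with $w(q)=qf(q)$.

## 3 Case Studies

We first describe what happens to specific methods. The results of Section 3.1 follow from the general criterion in Section 4. All proofs are in Appendix A.

### 3.1 Learning Unlikely Tokens

**Theorem 3.1 (Margin threshold).** *Let $w$ be regular, $0<\gamma\le1/2$ and $H\ge1$. Put*
$$\kappa^*=\frac{2\gamma}{H(1-\gamma)}.$$

*(a) If $\kappa<\kappa^*$, every example in every dataset of $H$-token responses with margin $\gamma$ is learned, from every base model.*

*(b) If $\kappa>\kappa^*$, there are two $H$-token responses with features in $\mathbb R^2$ and margin $\gamma$ such that the second is abandoned in each of these cases:*

- *the base probabilities are arbitrary, and its share is small enough;*
- *the shares are arbitrary, and its base probability is small enough.*

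By the first case, training can destroy a behavior that the base model already has and that the data demonstrate. By the second, almost the whole dataset can be lost.

For $H=1$ and $\kappa\le2$, the critical margin is $\kappa/(\kappa+2)$.

| Method | $w(q)$ | $\kappa$ | Critical margin |
|---|---|---|---|
| DFT | $q$ | $1$ | $1/3$ |
| Power weights, $0<\alpha\le2$ | $q^\alpha$ | $\alpha$ | $\alpha/(\alpha+2)$ |
| Likelihood times surprisal | $q\log(1/q)$ | $1/2$ | $1/5$ |
| pass@$N$ | $q(1-q)^{N-1}$ | $1/N$ | $1/(2N+1)$ |

SFT learns at every positive margin (Theorem 4.2). InfoSFT attains its target $\bar p$ at every positive margin (Theorem 3.4).

**Corollary 3.2 (Rollout threshold).** *Consider expected on-policy updates on $H$-token responses with margin $\gamma\le1/2$.*

*(a) If $N<H(1-\gamma)/(2\gamma)$, every advantage rule abandons an example of some such dataset.*

*(b) If $N>H(1-\gamma)/(2\gamma)$, the gradient of pass@$N$ learns every such dataset.*

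*(c) REINFORCE, RLOO and GRPO have $\kappa=1$ for every $N\ge2$. More rollouts do not change their threshold.*

Here RLOO (Ahmadian et al., 2024) and GRPO (Shao et al., 2024) refer to their advantage rules, without a KL penalty, ratio clipping or length normalization.

The next result shows that abandonment needs no adversarial features.

**Theorem 3.3 (Random features).** *Let $w$ be regular. Take $n+1$ tokens with equal shares, vocabulary size $V$, and independent features $\phi(x_i,y)\sim\mathcal N(0,I_d)$. Let $n,V\to\infty$ with $n\le V^{O(1)}$ and*
$$\frac{d}{2n\log V}\to c>1.$$
*With probability tending to one, the dataset is separable and the following holds for every base model with $\sum_{i\le n}\ell(m_i(0))<\ell(-\infty)$.*

*(a) If $c>(1+\kappa)^2$, token $n+1$ is learned.*

*(b) If $c<(1+\kappa)^2$, token $n+1$ is abandoned once its base logit is lowered far enough.*

For DFT, the condition on the base model is $\sum_{i\le n}(1-q_i(0))<1$, and the threshold is $c=4$. Part (b) needs only that the first $n$ tokens are learned when trained on their own.

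### 3.2 Forgetting as Little as Possible

We measure forgetting by the drift $\|\theta\|$. This is the largest possible change in log-odds between two tokens in an unseen context, when their features differ by at most $1$ in norm.

Fix a target $\bar p\in(0,1)$. Define the feasible set and the least drift by
$$\mathcal F=\{\theta:q_i(\theta)\ge\bar p\text{ for all }i\},\qquad D=\min_{\theta\in\mathcal F}\|\theta\|.$$
A weighting is *$C$-competitive* if, for every separable dataset, base model and $p<\bar p$, the flow reaches $\min_iq_i\ge p$ without leaving the ball $\|\theta\|\le CD$. It is *clipped at $\bar p$* if it is positive on $(0,\bar p)$ and zero on $[\bar p,1)$.

**Theorem 3.4 (Clipping is necessary and sufficient).**

*(a) If $w$ is clipped at $\bar p$ and $\mathcal F\neq\emptyset$, the flow converges to a point of $\mathcal F$, and $\|\theta(t)\|\le2D$ for all $t$.*

*(b) If $w$ is not clipped at $\bar p$, it is not $C$-competitive for any finite $C$.*

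*(c) No weighting is $C$-competitive for any $C<2$.*

Thus InfoSFT has the best possible competitive ratio. SFT and DFT have no finite ratio.

**Remark 3.5 (Speed).** With clipping, small weights need not mean slow training. On any minibatch with nonzero weight, take the step
$$\theta\leftarrow\theta+\frac{\sum_i w(q_i)\nabla\log q_i}{\sum_i w(q_i)(1-q_i)}.$$
On a token-level dataset with margin $\gamma$, at most $(\Sigma+1)^2/\gamma^2$ such steps can occur, where $\Sigma=\max_i(\operatorname{logit}\bar p-m_i(0))_+$. This bound is polynomial in the base surprisal. Its proof is the perceptron argument (Novikoff, 1962).

## 4 Theory: When Is a Token Abandoned?

**Warmup.** Here is the intuition for two binary examples with $\langle a_1,a_2\rangle=-\chi\|a_1\|^2<0$. While the first dominates the gradient, $m_2\approx-\chi m_1$. Their pulls then decay like $e^{-(1+\beta)m_1}$ and $e^{-\alpha\chi m_1}$. If $\kappa\chi>1$, the second pull fades faster, and the first example dominates forever. The general result replaces $a_1$ by the max-margin direction of everything that is learned.

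### 4.1 Problem Formulation

Put $\rho_i(z)=\min_y\langle z,a_{iy}\rangle$. For a nonempty separable set $S$ of examples, let
$$\gamma_S=\max_{\|v\|\le1}\min_{i\in S}\rho_i(v),$$
with maximizer $v_S$. Equivalently, $\gamma_Sv_S$ is the point of least norm in the convex hull of $\{a_{iy}:i\in S\}$. The *conflict* of an example $j$ with $S$ is
$$\chi(j\mid S)=-\frac{\rho_j(v_S)}{\gamma_S}.$$
It depends only on the features.

**Theorem 4.1 (Criterion for abandonment).** *Let $w$ be regular with index $\kappa$.*

*(a) On a separable dataset, from any base model, every example is learned or abandoned. The learned set $S$ is nonempty. If the abandoned set $T$ is nonempty, some $j\in T$ has $\chi(j\mid S)\ge1/\kappa$.*

*(b) Conversely, fix a nonempty separable set $S$, with its shares and offsets, that is learned when trained alone. Let $T$ be a set of further examples, each with $\chi(j\mid S)>1/\kappa$. Let $b_j$ be the offset of a competitor attaining $\rho_j(v_S)$.*

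*For every $b_0\in\mathbb R$ there is $\delta>0$ with the following property. Suppose each $j\in T$ has $\mu_j\le1$ and $b_j\le b_0$, and also either $\mu_j\le\delta$ or $b_j\le-1/\delta$. Then training on $S\cup T$ learns $S$ and abandons all of $T$.*

Part (a) gives a conflict for some abandoned example, while (b) assumes one for each. The two conditions coincide when $|T|=1$, apart from equality.

They also give a sharp threshold for each separable collection of tokens. Let $\chi^*=\max_{S,\,j\notin S}\chi(j\mid S)$.

- If $\kappa\chi^*<1$, every subset is learned from every base model, by (a).
- If $\kappa\chi^*>1$, some subset is not learned from some base model. Choose a maximizing pair $(S,j)$ and a base model whose loss on $S$ is below $\ell(-\infty)\min_i\mu_i$. Then $S$ alone is learned, since $L$ decreases, and (b) applies.

### 4.2 Weightings That Learn Every Dataset

We now drop the power-law assumption. A weighting with a zero leaves a lone token stuck there, so only positive weightings can drive every likelihood to $1$.

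**Theorem 4.2 (Learning at every margin).** *Let $w$ be positive, and let $g$ be monotone near $-\infty$ and near $+\infty$. The flow learns every separable dataset from every base model if and only if*
$$\liminf_{m\to\infty}\frac{g(m)}{g(-Km)}=0\qquad\text{for every }K\ge1.\tag{4.1}$$
*If (4.1) fails, there is a separable pair of tokens such that, from any base model, the second is abandoned when its share is small enough.*

**Remark 4.3.** Suppose $w(q)=O(q^\alpha)$ near $0$ for some $\alpha>0$. Then (4.1) forces $\liminf_{q\to1}w(q)/(1-q)^k=0$ for every $k$. A weighting that suppresses unlikely tokens polynomially must therefore suppress confident tokens much more strongly.

**Remark 4.4.** SFT satisfies (4.1). So does $w(q)=1/\log^2(e/q)$, which has a bounded loss and meets neither classical sufficient condition from Section 1.1.

## 5 Conclusion

With shared parameters, the fate of an unlikely token depends on how fast its weight decays relative to the weights of confident tokens. This comparison gives sharp thresholds for DFT and for on-policy updates. It also identifies clipping as the feature that lets InfoSFT attain its target on every example with near-minimal drift.

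Our results concern training dynamics in linear-softmax models, without weight decay. They do not measure the benefit of down-weighting on noisy data, and they leave the cases of equality in the thresholds undecided.

## Appendix A Proofs

### A.1 Preliminaries

In Sections A.1–A.3, rescale parameters and time so that all $\|a_{iy}\|\le1$. This changes neither the conflicts nor the outcome of training. For a separable dataset, let $u$ be a unit vector with margin $\gamma>0$.

The function $m_i$ is concave, and its gradient is a convex combination of the vectors $a_{iy}$. Hence $\|\nabla m_i\|\le1$, and for every $z$,
$$\langle z,\nabla m_i(\theta)\rangle\ge\rho_i(z),\qquad \langle z-\theta,\nabla m_i(\theta)\rangle\ge m_i(z)-m_i(\theta).\tag{A.1}$$
Let $B$ be $\max|b_{iy}|$ plus the logarithm of the largest number of competitors. Then
$$|m_i(\theta)-\rho_i(\theta)|\le B,\qquad |\langle\theta,\nabla m_i(\theta)\rangle-m_i(\theta)|\le B.\tag{A.2}$$
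For the second bound, note that $m_i$ equals the softmin-weighted average of $b_{iy}+\langle\theta,a_{iy}\rangle$, minus the entropy of those weights.

The vector field in (2.2) is bounded and locally Lipschitz, so the flow exists for all time. Write $G_S=\sum_{i\in S}\mu_ig(m_i)$, and write $G$ for the sum over all examples. On separable data,
$$\|\dot\theta\|\ge\langle u,\dot\theta\rangle\ge\gamma G,\qquad \dot L=-\|\dot\theta\|^2\le-\gamma^2G^2.\tag{A.3}$$

Now let $w$ be regular and put $\nu=1+\beta$. As $m\to\infty$,
$$g(m)\sim C_1m^{k_1}e^{-\nu m},\qquad g(-m)\sim C_0m^{k_0}e^{-\alpha m}.$$
Therefore $\ell(-\infty)<\infty$, and
$$\int_m^\infty g\sim\frac{g(m)}{\nu},\qquad \int_{-\infty}^{-m}g\sim\frac{g(-m)}{\alpha}.\tag{A.4}$$
For a fixed set $S$, put $\lambda=\min_{i\in S}m_i$. As $\lambda\to\infty$, uniformly in $\theta$,
$$\log G_S=-(\nu+o(1))\lambda,\qquad \sum_{i\in S}\mu_ig(m_i)m_i\le(1+o(1))\lambda G_S.\tag{A.5}$$
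For the second estimate, terms with $m_i\le\lambda+\sqrt\lambda$ contribute at most $(\lambda+\sqrt\lambda)G_S$. Every other term has $m_ig(m_i)=o(g(\lambda))$.

Finally, (A.2) and the definition of $\gamma_S$ give
$$\lambda\le\gamma_S\|\theta\|+B.\tag{A.6}$$

### A.2 Proof of Theorem 4.1

**(a)** Change time by $d\tau=G\,dt$, and let primes denote derivatives in $\tau$. Then $\theta'$ is a convex combination of the $\nabla m_i$, so $\|\theta'\|\le1$. By (A.3), $r:=\|\theta\|\ge\gamma\tau$.

Also $\tau\to\infty$. Otherwise $\theta$ would stay bounded, so $G$ would stay above a positive constant, which forces $\tau\to\infty$.

*Step 1: every example is learned or abandoned.* By (A.3), $L'\le-\gamma^2G$, so $\int G\,d\tau<\infty$. Each $m_i$ is $1$-Lipschitz in $\tau$. If $|m_i|\le M$ at arbitrarily large times, then
$$G\ge\mu_i\min_{[-M-1,M+1]}g>0$$
on infinitely many disjoint unit intervals, a contradiction. Hence each $m_i$ tends to $+\infty$ or to $-\infty$.

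*Step 2: the abandoned examples exert a limited force.* The loss decreases to $\ell(-\infty)\sum_{j\in T}\mu_j$. Subtracting this limit from $L$ shows that, at all times,
$$\sum_{j\in T}\mu_j\int_{-\infty}^{m_j}g\ \le\ \sum_{i\in S}\mu_i\int_{m_i}^\infty g.$$
In particular, $S$ is nonempty. By (A.4), $G_T\le(\kappa+o(1))G_S$. This has two consequences. First,
$$\Delta:=\frac{G_S-G_T/\kappa}{G}\ge-o(1).\tag{A.7}$$
Second, taking logarithms and using (A.5),
$$m_j\le-(1/\kappa-o(1))\lambda\qquad\text{for all }j\in T.\tag{A.8}$$

*Step 3: growth of the norm.* By (A.2), (A.5) and (A.8),
$$rr'\le\frac1G\sum_i\mu_ig(m_i)m_i+B\le\lambda(\Delta+o(1))+B.$$
For large $\tau$, (A.6) gives $0\le\lambda/r\le\gamma_S+o(1)$. It follows that
$$r'\le\gamma_S\Delta+o(1).\tag{A.9}$$
Indeed, this is immediate when $\Delta\ge0$. When $\Delta<0$, (A.7) gives $\Delta=o(1)$, and it follows again.

*Step 4: the limiting direction.* Suppose every $j\in T$ has $\chi(j\mid S)<1/\kappa$, that is,
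$$\rho_j(v_S)>-\gamma_S/\kappa.\tag{A.10}$$
By (A.1), $\langle v_S,\theta'\rangle\ge\gamma_S\Delta$. Together with (A.9), this gives
$$0\le r-\langle v_S,\theta\rangle=o(\tau)=o(r).$$
Thus $\theta/r\to v_S$. By (A.2), $\lambda/r\to\gamma_S$ and $m_j/r\to\rho_j(v_S)$. Now (A.8) gives $\rho_j(v_S)\le-\gamma_S/\kappa$ for every $j\in T$. This contradicts (A.10) unless $T$ is empty, which proves (a).

When $T$ is empty, $\Delta=1$. The same bounds then give $\gamma_S\tau\le\langle v_S,\theta\rangle\le r\le\gamma_S\tau+o(\tau)$, and hence
$$\theta(\tau)/\tau\to\gamma_Sv_S.\tag{A.11}$$

**(b)** Write $v=v_S$, and now change time by $d\tau=G_S\,dt$. The flow on $S\cup T$ becomes
$$\theta'=F(\theta)+e,\qquad F=\frac1{G_S}\sum_{i\in S}\mu_ig(m_i)\nabla m_i,\qquad \|e\|\le\frac{G_T}{G_S}.$$
As before, $\tau\to\infty$, because $G/G_S$ and $1/G_S$ are bounded on compact sets and $\|\theta\|\to\infty$ would be needed to keep $\int G_S\,dt$ finite. More precisely, the argument below shows that the solution is defined for all $\tau\geq0$. Below, $B$ refers to $S$ alone. If $a_j$ is the vector of the chosen competitor of $j\in T$, then
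$$m_j\le b_j+\langle\theta,a_j\rangle,\qquad \langle v,a_j\rangle=\rho_j(v).\tag{A.12}$$

The hypothesis says $\alpha\rho_j(v)+\nu\gamma_S<0$. Choose $\epsilon>0$ so small that $\zeta=\sqrt{5\epsilon}$ satisfies $\zeta<\gamma_S^2$ and
$$\alpha(\gamma_S\rho_j(v)+\zeta)+\nu(\gamma_S^2+\zeta)<0\qquad\text{for all }j\in T.\tag{A.13}$$
Consider the region
$$\mathcal R=\{(\tau,\theta):\ \tau\ge\tau_0,\ \langle v,\theta\rangle\ge(\gamma_S-\epsilon)\tau,\ \|\theta\|\le(\gamma_S+\epsilon)\tau\}.$$

*The flow cannot leave $\mathcal R$.* In this region, $\|\theta/\tau-\gamma_Sv\|^2\le4\gamma_S\epsilon+\epsilon^2\le\zeta^2$. Therefore
$$|\lambda-\gamma_S^2\tau|\le\zeta\tau+B,\qquad m_j\le b_0+(\gamma_S\rho_j(v)+\zeta)\tau.\tag{A.14}$$
By (A.5), (A.13) and the left tail of $g$, the ratio $G_T/G_S$ is exponentially small in $\tau$. This is uniform over $\mu_j\le1$ and $b_j\le b_0$. So for large $\tau_0$ we have $\|e\|\le\epsilon/4$ throughout $\mathcal R$.

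By (A.1), $\langle v,\theta'\rangle\ge\gamma_S-\epsilon/4$. By (A.2), (A.5) and (A.6), increasing $\tau_0$ if necessary,
$$\|\theta\|'\le\frac{(1+o(1))\lambda+B}{\|\theta\|}+\frac\epsilon4\le\gamma_S+\frac\epsilon2.$$
Both constraints defining $\mathcal R$ thus gain slack along the flow.

*The flow enters $\mathcal R$.* By (A.11), we can fix $\tau_0$ so large that the solution of $\theta'=F(\theta)$ satisfies both constraints strictly at $\tau_0$. On the ball of radius $\tau_0+1$, the field $F$ is Lipschitz and $G_S$ is bounded below.

On this ball, $G_T\to0$ uniformly as $\delta\to0$. This follows from (A.12), because $g$ is bounded and vanishes at $-\infty$. By Grönwall's inequality, for small $\delta$ the full flow also satisfies both constraints at $\tau_0$.

The flow then stays in $\mathcal R$, so it is defined for all $\tau$. By (A.14), it learns $S$ and abandons $T$. ∎

### A.3 Proof of Theorem 4.2

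Since $w$ is bounded, $g(m)\to0$ as $m\to\infty$. Thus $g$ is nonincreasing near $+\infty$.

**Sufficiency.** Normalize $\sum_i\mu_i=1$. Suppose that, for some $M$, we have $\min_im_i\le M$ at all times. Put $K=5/\gamma$. For a large number $m$ to be chosen, put $z=(2m/\gamma)u$.

By (A.2), $m_i(z)\ge2m-B$. On the ball $\|\theta-z\|\le\|z\|$, we have $|m_i(\theta)|\le4m/\gamma+B\le Km$.

By (A.1), $\langle z-\theta,\dot\theta\rangle$ is at least $\sum_i\mu_ig(m_i)(m_i(z)-m_i)$. We bound its terms on the ball as follows.

- Terms with $m_i\le m$ are nonnegative.
- Some term has $m_i\le M$. It is at least $m\,\mu_{\min}\min_{[-Km,M]}g$.
- Terms with $m_i>m$ sum to at least $-Km\,g(m)$.

Hence
$$-\frac{d}{dt}\frac{\|\theta-z\|^2}{2}\ \ge\ m\Big(\mu_{\min}\min_{[-Km,M]}g-Kg(m)\Big).$$
By monotonicity of the left tail, $\min_{[-Km,M]}g\ge\min\{g(-Km),c_M\}$ for some $c_M>0$ independent of $m$. By (4.1) and $g(m)\to0$, we can choose $m$ to make the right side positive.

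The flow starts on the boundary of the ball. It therefore stays in the ball, and its squared distance from $z$ decreases at a fixed positive rate forever. This is impossible.

Thus $\sup_t\min_im_i=\infty$. Since $L$ is nonincreasing, $L\to0$. As $\ell$ is positive and decreasing, every $m_i\to\infty$.

**Necessity.** Suppose $g(m)\ge c_0\,g(-Km)$ for all large $m$, where $K\ge1$ and $c_0>0$. Then $g$ vanishes at $-\infty$ and is nondecreasing near $-\infty$.

Put $\epsilon=1/(8K)$ and take two binary examples with
$$a_1=(\epsilon,0),\qquad a_2=(-\tfrac12,\tfrac12).$$
They are separated by $(1,2)$. Their offsets $b_1,b_2$ are arbitrary. With $G_i=\mu_ig(m_i)$,
$$\dot m_1=\epsilon^2G_1-\tfrac\epsilon2G_2,\qquad \dot m_2=-\tfrac\epsilon2G_1+\tfrac12G_2.$$
Consider the wedge
$$W=\{m_1\ge b_1,\ m_2\le b_2-2K(m_1-b_1)\}.$$
The ratio $g(m_2)/g(m_1)$ is bounded on $W$. For bounded $m_1$, this holds because $g$ is bounded and positive. For large $m_1$, we have $m_2\le-Km_1$, so the ratio is at most $1/c_0$.

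For small $\mu_2/\mu_1$, we thus have $G_2\le\epsilon G_1/4$ throughout $W$. Then
$$\dot m_1\ge\tfrac78\epsilon^2G_1>0,\qquad \dot m_2+2K\dot m_1\le-\tfrac18\epsilon G_1<0.$$
The flow starts in $W$ and cannot leave it. Since $g$ is positive, the first inequality forces $m_1\to\infty$. Hence $m_2\to-\infty$. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.2

**Theorem 3.1(a).** Let $S$ be a set of responses. Their competitor vectors are sums of between $1$ and $H$ token vectors, and every single token vector occurs among them. So $v_S$ and $\gamma_S$ are the same whether computed from responses or from their tokens.

The point $\gamma_Sv_S$ lies in the convex hull of the token vectors, so $\gamma_S\langle v_S,u\rangle\ge\gamma$. For unit vectors $v,\hat a,u$,
$$\langle v,\hat a\rangle\langle v,u\rangle\ge-\tfrac14\|\hat a-u\|^2=\tfrac12(\langle\hat a,u\rangle-1).$$
Therefore any token vector $a$ with $\langle v_S,a\rangle<0$ satisfies
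$$-\frac{\langle v_S,a\rangle}{\gamma_S}\le-\frac{\langle v_S,a\rangle\langle v_S,u\rangle}{\gamma}\le\frac{\|a\|-\langle a,u\rangle}{2\gamma}\le\frac{1-\gamma}{2\gamma}.$$
Summing over at most $H$ tokens gives $\chi(j\mid S)\le1/\kappa^*$. If $\kappa<\kappa^*$, Theorem 4.1(a) rules out abandonment.

**Theorem 3.1(b).** Choose unit vectors $u,a\in\mathbb R^2$ with $\langle u,a\rangle=\gamma$, and put
$$\tilde a=\frac{\gamma}{1-\gamma}(u-a).$$
Then
$$\langle u,\tilde a\rangle=\gamma,\qquad \|\tilde a\|^2=\frac{2\gamma^2}{1-\gamma}\le1,\qquad \langle\tilde a,a\rangle=-\gamma.$$
The norm bound uses $\gamma\le1/2$.

Use a binary vocabulary. Give every token of the first response the vector $\tilde a$, and every token of the second the vector $a$. The dataset has margin $\gamma$, and
$$\chi(2\mid\{1\})=\frac{H\gamma}{\|\tilde a\|^2}=\frac1{\kappa^*}.$$
The first response alone is learned, since the learned set is always nonempty. If $\kappa>\kappa^*$, Theorem 4.1(b) gives both claims. ∎

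**Corollary 3.2.** The polynomial $f$ in (2.3) is positive on $(0,1)$ and has degree at most $N-1$. So $w=qf$ is regular with $\alpha\ge1$ and $\beta\le N-1$. Hence $\kappa\ge1/N$.

The rule $A(1,s)=\mathbf 1\{s=0\}$, $A(0,s)=0$ gives $f=N(1-q)^{N-1}$, the derivative of pass@$N$. It has $\kappa=1/N$. Parts (a) and (b) now follow from Theorem 3.1.

For REINFORCE and RLOO, $A(1,s)-A(0,s)$ is a positive constant. For GRPO with $N\ge2$, it is positive for every $s$, with zero advantage assigned when all rewards agree. In each case $f(0),f(1)>0$, so $\kappa=1$. ∎

### A.5 Proof of Theorem 3.3

Put $\Lambda=\sqrt{2\log V}$ and $S=\{1,\dots,n\}$, and write $\phi_i^*=\phi(x_i,y_i)$. All asymptotic estimates below hold in probability. We use three standard Gaussian facts.

- The maximum of $V-1$ independent standard Gaussians exceeds $\Lambda+t$ with probability at most $e^{-t^2/2}$, for $t\geq0$.
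- The mean of the largest $k$ of them, divided by $\Lambda$, tends to $1$ in $L^1$ whenever $\log k=o(\log V)$.
- An $n\times d'$ standard Gaussian matrix with $n=o(d')$ has least singular value $(1+o(1))\sqrt{d'}$.

We first prove
$$\gamma_S=(\sqrt c-1+o(1))\Lambda.\tag{A.15}$$

*Upper bound.* The mean $\bar\phi=\frac1n\sum_{i\le n}\phi_i^*$ has norm $(\sqrt c+o(1))\Lambda$. Let $e$ be its direction, which is independent of the competitors' features.

In each context, average the $k=\lceil\log V\rceil$ competitor features with the largest component along $e$. Let $\bar\psi$ be the mean of these averages over the contexts. Its component along $e$ is $(1+o(1))\Lambda$. Its orthogonal component is a centered Gaussian with variance $1/(nk)$ per coordinate, and so has norm $o(\Lambda)$.

The vector $\bar\phi-\bar\psi$ lies in the convex hull of the $a_{iy}$. Its norm is $(\sqrt c-1+o(1))\Lambda$, which bounds $\gamma_S$ from above.

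*Lower bound.* Fix a small $\epsilon>0$. Split the coordinates into blocks of sizes $d_1\sim(1-\epsilon)d$ and $d_2\sim\epsilon d$.

By the singular value bound, the first block contains a unit vector $v_1$, depending only on the $\phi_i^*$, such that all the scores $\langle v_1,\phi_i^*\rangle$ equal some
$$t_0\ge(1-o(1))\sqrt{d_1/n}.$$
Put
$$\xi_i=\Big(\max_{y\ne y_i}\langle v_1,\phi(x_i,y)\rangle-\Lambda\Big)_+.$$
The tail bound gives $\mathbb E\xi_i^2\le2$.

Let $v_2$ be the least-norm vector in the second block with $\langle v_2,\phi_i^*\rangle=\xi_i$ for all $i$. Then $\|v_2\|=O(\sqrt{n/d_2})=O(1/\Lambda)$. It is independent of the competitors' features in the second block. Since $n\le V^{O(1)}$, all their scores along $v_2$ are $O(1)$ simultaneously.

Thus $v_1+v_2$ has norm $1+o(1)$, and $\rho_i(v_1+v_2)\ge t_0-\Lambda-O(1)$ for every $i$. Letting $\epsilon\to0$ proves (A.15). The same argument for $n+1$ examples proves separability.

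*Conclusion.* The features of example $n+1$ are independent of $v_S$, so $\rho_{n+1}(v_S)=-(1+o(1))\Lambda$. Hence
$$\chi(n+1\mid S)\to\frac1{\sqrt c-1}.$$
Take unit shares. Abandoning an example contributes $\ell(-\infty)$ to the limiting loss. The condition on the base model therefore implies that $S$ alone is learned. It also implies that training on all $n+1$ examples abandons at most one.

If $c>(1+\kappa)^2$, the limiting conflict is below $1/\kappa$. By Theorem 4.1(a), the abandoned set cannot be $\{n+1\}$, so that example is learned.

If $c<(1+\kappa)^2$, the limiting conflict exceeds $1/\kappa$, and Theorem 4.1(b) applies. ∎

### A.6 Proofs of Theorem 3.4 and Remark 3.5

Put $\bar m=\operatorname{logit}\bar p$.

**(a)** For every $z\in\mathcal F$, concavity of the $m_i$ gives
$$\frac d{dt}\frac{\|\theta-z\|^2}{2}\le-\Psi(\theta),\qquad \Psi=\sum_i\mu_ig(m_i)(\bar m-m_i).$$
The function $\Psi$ is continuous and nonnegative, and it vanishes exactly on $\mathcal F$. So the distance to each $z\in\mathcal F$ is nonincreasing. Taking $\|z\|=D$ gives $\|\theta(t)\|\le2D$.

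Also $\int\Psi\,dt<\infty$, so the bounded trajectory has a limit point in $\mathcal F$. The distance to that point is nonincreasing, so the trajectory converges to it.

**(b)** If $w(q)=0$ for some $q<\bar p$, a single token with base probability $q$ never moves.

Otherwise, by continuity, $g$ is positive on some interval $[b,b+\eta]$ with $b>\bar m$ and $\eta>0$. Take two binary examples with
$$a_1=(\epsilon,0),\quad b_1=b,\qquad a_2=(0,1),\quad b_2=\bar m-1.$$
Then $D=1$, and the two coordinates evolve independently.

Fix $\mu_1=1$. At some finite time, $m_1$ reaches $b+\eta$, and then $\|\theta\|\ge\eta/\epsilon$. For small enough $\mu_2$, we have $m_2<\bar m-1/2$ up to that time. Since $\epsilon$ is arbitrary, no finite ratio holds.

**(c)** By (b), we may assume that $w$ is clipped. We make the flow travel almost halfway around a feasible point.

Let $k$ be large, $\varphi=\pi/k$ and $z=(-1,0)$. For $j=1,\dots,k-1$, take a binary example with
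$$a_j=(-\sin j\varphi,\ \cos j\varphi),\qquad m_j(\theta)=\bar m+\langle a_j,\theta-z\rangle.$$
The vector $z$ separates these examples and lies in $\mathcal F$, so $D\le1$.

Write $\theta-z=R(\cos\vartheta,\sin\vartheta)$. Initially $R=1$ and $\vartheta=0$, and $R\le1$ always, by (a). In these coordinates,
$$m_j=\bar m-R\sin(j\varphi-\vartheta).$$
The vector $a_j$ has radial component $-\sin(j\varphi-\vartheta)$ and tangential component $\cos(j\varphi-\vartheta)$.

Let $g_0>0$ be the minimum of $g$ on $[\bar m-1,\ \bar m-\frac12\sin\varphi]$. Choose the shares to decrease so fast that, for every $j$,
$$(\sup g)\sum_{l>j}\mu_l\le\varphi g_0\mu_j.$$

Suppose $R\ge1/2$ and $0\le\vartheta\le\pi-2\varphi$. Examples with $j\varphi\le\vartheta$ have zero weight. There is an index $J\le k-1$ with $J\varphi-\vartheta\in[\varphi,2\varphi)$, and it satisfies
$$m_J\le\bar m-\tfrac12\sin\varphi.\tag{A.16}$$
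Put $Q=\sum_{j\le J}\mu_jg(m_j)$, so that $Q\ge g_0\mu_J$. Every nonzero term of $Q$ has $0<j\varphi-\vartheta<2\varphi$. The examples after $J$ exert a total force of norm at most $\varphi Q$. Hence
$$\dot R\ge-3\varphi Q,\qquad R\dot\vartheta\ge(\cos2\varphi-\varphi)Q\ge Q/2.$$
So $\vartheta$ increases at a rate bounded away from zero, and $d\log R/d\vartheta\ge-6\varphi$. The flow reaches $\vartheta=\pi-2\varphi$ with $R\ge e^{-6\pi\varphi}>1/2$. At that time,
$$\|\theta\|\ge1+e^{-6\pi\varphi}\cos2\varphi.$$
By (A.16), it has not yet reached $\min_jq_j\ge p$ if $p$ is close enough to $\bar p$. Letting $k\to\infty$ proves (c). ∎

**Remark 3.5.** Put $z=(\Sigma+1)u/\gamma$. By (2.1), $m_i(z)\ge m_i(0)+\rho_i(z)\ge\bar m+1$.

Each step $s$ is a convex combination of gradients $\nabla m_i$ with $m_i<\bar m$. By (A.1), $\|s\|\le1$ and $\langle z-\theta,s\rangle\ge1$. Every step therefore lowers $\|\theta-z\|^2$ by at least $1$. Its initial value is $(\Sigma+1)^2/\gamma^2$. ∎
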